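# Sparse Optimization with Reparameterizations of Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay on the reparameterization $x=y^K$ induces $\ell_{2/K}$ regularization. Xu et al. (2026) showed that, for general losses, its global minimizers are as sparse as the sparsest solution once small entries are eliminated, provided that $K$ grows with the sparsity $s$. We determine how small the degree can be when $y^K$ is replaced by an arbitrary polynomial map. Let $L=\log(B/\tau)$, where $B$ bounds the entries of the sparse solution and $\tau$ is the elimination threshold. The power map needs degree $\Theta(sL)$, and the best coordinate-wise map needs $\Theta(\sqrt s\,L)$. We construct a map of degree $O(L)$ that works for every loss, every sparsity and every weight decay parameter, and we prove a matching lower bound. A second construction has two parameters per coordinate and degree $O(L\log^2 (2s))$. At lower degrees, no polynomial map improves the worst-case sparsity of the power map by more than an absolute constant factor.

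## 1 Introduction

We study the problem of finding a sparse minimizer of a loss $f:\mathbb R^d\to\mathbb R$. A common surrogate is $\ell_p$ regularization with $0<p<1$:

$$\min_x\ f(x)+\lambda\|x\|_p^p. \tag{Bp}$$

This penalty is singular at zero. For $p=2/K$ with $K$ odd, the substitution $x=y^K$ turns it into ordinary weight decay (Hoff, 2017; Kolb et al., 2023). The result is a special case of

$$\min_{w\in\mathbb R^N}\ f(P(w))+\lambda\|w\|_2^2, \tag{CP}$$

where $P$ is a polynomial map of degree $K$.

Xu et al. (2026) base their algorithm ReWA on the power map and give a guarantee for general losses. Suppose that $f$ satisfies a growth condition and has an $s$-sparse minimizer with entries bounded by $B$. Let $\lambda\to0$, and eliminate the entries of the solution below $\tau=\exp(-\gamma\sqrt{K/2})$ for a fixed $\gamma>0$. By their Theorem 3.14, at most $(1+O(K^{-1/2}))s$ entries remain. Their Corollary 3.15 lowers this to $s$ when $K$ is of order $s^2$, which at this threshold is of order $s\log(B/\tau)$.

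High powers are also the source of the instability that ReWA is designed to address. This raises a question: *must the degree grow with the sparsity?*

We show that it need not. Table 1 lists the degree at which at most $s$ entries always remain.

**Table 1.** Here $L=\log(B/\tau)$, $B\ge2\tau$ and $d>2s$.

| Reparameterization | Degree | Result |
|---|---|---|
| Power map $y^K$ | $\Theta(sL)$ | Proposition 3.3 |
| Best coordinate-wise map | $\Theta(\sqrt s\,L)$ | Theorem 3.4 |
| **Best polynomial map** | $\Theta(L)$ | Theorems 3.6 and 3.9 |
| A map with $2d$ parameters | $O(L\log^2(2s))$ | Theorem 3.8 |

Thus, at degree $K$, the ratio $1+O(K^{-1/2})$ at threshold $e^{-\Theta(\sqrt K)}$ can be improved to **ratio exactly $1$ at threshold $Be^{-\Theta(K)}$**. The order of this exponent is optimal among all polynomial maps. Our upper bounds hold for every continuous loss and every $\lambda>0$. Our lower bounds already hold under the growth condition of Xu et al. and as $\lambda\to0$.

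## 2 Related Work

**Reparameterization and weight decay.** The link between products of parameters and sparse penalties goes back to Grandvalet (1998). Hoff (2017) and Kolb et al. (2023) obtain $\ell_p$ and group penalties from Hadamard products and powers. Dai et al. (2021) study the penalties induced by linear networks. The closest work is Xu et al. (2026), from which we take the setting and the elimination step. We optimize their guarantee over all polynomial maps of a given degree, which to our knowledge has not been done before.

**Equivalence of $\ell_p$ and $\ell_0$.** Under linear constraints, the two problems agree for a small $p$ that depends on the instance (Fung and Mangasarian, 2011). In compressed sensing with restricted condition number $\kappa\ge2$, it suffices to take $1/p=O(s\log\kappa)$ (Foucart and Lai, 2009) or $1/p=O(\kappa)$ (Sun, 2012). These results need no elimination, but they rely on the linear structure. Corollary 3.7 gives approximate recovery at a degree logarithmic in the dimension, the conditioning and the accuracy.

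**Polynomial inequalities.** We use the classical inequalities of Chebyshev and Remez (Borwein and Erdélyi, 1995). The square root in Theorem 3.4 has the same origin as the one in the approximate degree of OR (Nisan and Szegedy, 1994). Theorem 3.10 is related to the polynomial plank theorems of Carando et al. (2015), who average Remez-type estimates to find a point where several polynomials are all large. We need only a constant fraction of them to be large, and our bound does not depend on the number of variables.

## 3 The Degree of Sparse Reparameterization

Section 3.1 defines the problem and solves it for coordinate-wise maps. Sections 3.2 and 3.3 give the two constructions, and Section 3.4 gives lower bounds for arbitrary maps. All proofs are in Appendix A.

### 3.1 Insights Behind the Constructions

Fix $B>\tau>0$ and $1\le s\le d$, and write $\|\cdot\|$ for the Euclidean norm. Let

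$$\Sigma_s=\{x\in[-B,B]^d:\|x\|_0\le s\},\qquad \|x\|_{0,\tau}=\#\{i:|x_i|>\tau\}.$$

A coordinate is *active* if its magnitude exceeds $\tau$. Elimination sets all other coordinates to zero.

**Definition 3.1.** A *reparameterization of degree $K$* is a polynomial map $P:\mathbb R^N\to\mathbb R^d$ of total degree at most $K$ whose image contains $[-B,B]^d$. Its *worst-case sparsity* $\mathsf S(P,s)$ is the maximum of $\|P(\hat w)\|_{0,\tau}$ over all continuous $f$ with a global minimizer in $\Sigma_s$, all $\lambda>0$, and all global minimizers $\hat w$ of (CP). We call $P$ *exact at level $s$* if $\mathsf S(P,s)\le s$.

The map may depend on $B$ and $\tau$, but not on $f$ or $\lambda$.

#### 3.1.1 From (CP) to Images of Balls

**Lemma 3.2.** *Let $P$ be a reparameterization.*

1. *Suppose that the image of the ball $\|w\|\le\rho$ contains $\Sigma_s$, and that each of its points has at most $m$ active coordinates. Then $\mathsf S(P,s)\le m$. Moreover, $f(P(\hat w))\le\min f+\lambda\rho^2$ for all $f,\lambda,\hat w$ in Definition 3.1.*
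2. *Let $f\ge0$ be continuous, with a zero set $Z$ that meets $\Sigma_s$. Suppose that $\|P(w)\|_{0,\tau}\ge m$ for every minimum-norm point $w$ of $P^{-1}(Z)$. Then the same holds for every global minimizer of (CP), for all sufficiently small $\lambda$.*
3. *If $w$ is strictly shorter than every preimage of some $x_0\in\Sigma_s$, then $\mathsf S(P,s)\ge\|P(w)\|_{0,\tau}$.*

We therefore want a polynomial image of a ball that contains $\Sigma_s$ and stays within $\ell_\infty$ distance $\tau$ of the $s$-sparse vectors.

#### 3.1.2 From Powers to Chebyshev Polynomials

The comparison of norms used by Xu et al. has the following sharp form.

**Proposition 3.3 (Power map).** *For odd $K$ and $P(y)=y^K$,*

$$\mathsf S(P,s)=\min\big\{d,\ \lceil s(B/\tau)^{2/K}\rceil-1\big\}.$$

*For $s<d$, it is exact at level $s$ if and only if $K\ge 2L/\log(1+1/s)$.*

Call $P$ *coordinate-wise* if the parameters split into disjoint blocks $w_1,\dots,w_d$, of any sizes, and $P_i$ depends only on $w_i$. This class includes tied and untied Hadamard products. Let $T_K$ be the Chebyshev polynomial of degree $K$.

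**Theorem 3.4 (Coordinate-wise maps).** *Let $\alpha=\cosh\big(K^{-1}\operatorname{arccosh}(B/\tau)\big)$. Every coordinate-wise reparameterization of degree $K$ satisfies*

$$\mathsf S(P,s)\ge\min\big\{d-s,\ \lceil s\alpha^2\rceil-1\big\}.$$

*For odd $K$, the map $P_i(w)=\tau T_K(w_i)$ satisfies $\mathsf S(P,s)\le\lceil s\alpha^2\rceil-1$. Hence, for $d>2s$, exactness at level $s$ requires*

$$K\ge\frac{\operatorname{arccosh}(B/\tau)}{\operatorname{arcsinh}(s^{-1/2})},$$

*and every odd $K$ satisfying this bound suffices.*

For a coordinate-wise map, shrinking the parameters of an $(s+1)$-sparse vector by a relative amount of order $1/s$ brings them within the budget of an $s$-sparse vector. Each coordinate must therefore drop from $B$ to $\tau$ over a short range and stay small afterwards.

Coupling the coordinates relaxes this requirement. Only a few coordinates have to become inactive, and *different coordinates can do so at different amounts of shrinkage*.

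### 3.2 Exact Sparsity at Logarithmic Degree

Cubic polynomials are enough to divide the work in this way.

**Lemma 3.5.** *For $1\le j\le n$, define*

$$q_{n,j}(y)=y^2\Big(1-\frac{(n+1)(1-y)}{j}\Big).$$

*Then $q_{n,j}(1)=1$, and for every $y>0$,*

$$\#\{j\in[n]:|q_{n,j}(y)|>1/2\}<(n+1)y.$$

Take one parameter $w_{S,\sigma}$ for each nonempty $S\subseteq[d]$ and each $\sigma\in\{\pm1\}^S$. Let $j(i,S)$ be the position of $i$ in the increasing ordering of $S$. Put

$$m_S=\sum_\sigma w_{S,\sigma}^2,\qquad y_S=\frac{m_S^2}{|S|+1},\qquad k=\lceil\log_2(B/\tau)\rceil,$$

and define

$$P_i(w)=B\sum_{S\ni i}\frac{m_S}{|S|+1}\Big(\sum_\sigma\sigma_iw_{S,\sigma}^2\Big)\,q_{|S|,j(i,S)}(y_S)^k. \tag{1}$$

**Theorem 3.6 (Logarithmic degree).** *In every dimension $d$, the map (1) is a reparameterization of degree $12\lceil\log_2(B/\tau)\rceil+4$ that is exact at every level $s\in[d]$.*

**Corollary 3.7 (Recovery).** *Let $f$ be continuous with a global minimizer $x_0\in\Sigma_s$. Let $\hat w$ minimize (CP) for the map (1), and let $\bar x$ be $P(\hat w)$ after elimination. Then*

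$$\|\bar x\|_0\le s,\qquad f(P(\hat w))\le f(x_0)+\lambda\sqrt{s+1},\qquad\|\bar x-P(\hat w)\|\le\sqrt d\,\tau.$$

*If $f(x)=\|A(x-x_0)\|^2$ and $\|Au\|\ge\mu\|u\|$ for all $2s$-sparse $u$, where $\mu>0$, then*

$$\|\bar x-x_0\|\le\mu^{-1}\big(\sqrt\lambda\,(s+1)^{1/4}+\|A\|_{\rm op}\sqrt d\,\tau\big).$$

For example, take $s=10^4$, $d>2s$ and $B/\tau=2^{10}$. The power map needs degree above $138{,}000$, and the best coordinate-wise map needs degree $763$. The map (1) has degree $124$, and this degree serves every $s$.

### 3.3 Two Parameters per Coordinate

The map (1) has exponentially many parameters. Algorithm 1 reduces their number to $2d$, at the cost of a factor $O(\log^2(2s))$ in the degree. It builds on the difference of squares used by Woodworth et al. (2020) and on the standard Chebyshev filter for two symmetric intervals (see, e.g., Lin and Tong, 2020).

---

**Algorithm 1** (Reparameterization with $2d$ parameters)

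**Constants:** $J=\lceil\log_2(12s^4)\rceil$, $\;k=\lceil\log_2(2B/\tau)\rceil$, $\;\varepsilon=1/(4J)$, $\;n=2J^2k$, and

$$\psi(v)=T_n\Big(\frac{1+\varepsilon^2-2(v-1)^2}{1-\varepsilon^2}\Big)\Big/\,T_n\Big(\frac{1+\varepsilon^2}{1-\varepsilon^2}\Big).$$

**Input:** $w=(a,b)\in\mathbb R^{2d}$.

1. Set $m_i=a_i^2+b_i^2$, $\;W_i=\sum_{j\le i}m_j$ and $W=W_d$. If $W=0$, return $0$.
2. Set $v_i=Wm_i$, $\;t_i=W_i/W$ and $D=\sum_iv_i(1-v_i)^2$.
3. Return
$$P_i(w)=B\,W(a_i^2-b_i^2)\,\psi(v_i)\left[\big(v_i(2-v_i)\big)^J\Big(1-\frac{D(1+t_i)^J}{2s^3}\Big)\right]^k.$$

---

The output is a polynomial in $w$, since $v_i(1+t_i)=m_i(W+W_i)$.

**Theorem 3.8 (Few parameters).** *Algorithm 1 defines a reparameterization of degree at most*

$$19\,\lceil\log_2(12s^4)\rceil^2\,\lceil\log_2(2B/\tau)\rceil$$

*that is exact at every level $r\le s$.*

Taking $s=d$ covers all levels. In the intended representation of a sparse vector, each $v_i$ is $0$ or $1$, so $D=0$. Activating too many coordinates within the same budget forces $D\ge1/(4s)$. The last factor is then small on an interval of positions $t_i$, whose location depends on $D$. The budget wasted on this interval offsets what can be saved elsewhere.

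### 3.4 The Limits of Polynomial Reparameterization

The next two theorems place no restriction on the number of parameters, the coefficients or the coupling.

**Theorem 3.9 (Matching lower bound).** *Let $d\ge2s$. If a reparameterization of degree $K$ is exact at level $s$, then $T_K(3)\ge B/\tau$. In particular, $K\ge L/\log(3+\sqrt8)$.*

By Theorems 3.6 and 3.9, the best threshold for exactness at degree $K\ge16$ lies between

$$B(3+\sqrt8)^{-K}\qquad\text{and}\qquad B\,2^{-\lfloor(K-4)/12\rfloor}.$$

When the degree is much smaller than $L$, exactness fails by a large factor, even for least squares.

**Theorem 3.10 (Low degree).** *Let $P$ be a reparameterization of degree $K$. Let $n$ be an integer with $1\le n\le10^{-9}(B/\tau)^{2/K}$, and let $d\ge(n+1)s$. There is a loss $f(x)=\|A(x-x_0)\|^2$ with $x_0\in\Sigma_s$ such that, for all sufficiently small $\lambda$, every global minimizer of (CP) satisfies*

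$$\|P(\hat w)\|_{0,\tau}\ge ns/4.$$

We always have $\mathsf S(P,s)\ge s$, by Lemma 3.2(2) with $f(x)=\|x-B\mathbf 1_{[s]}\|^2$. Hence $\mathsf S(P,s)\ge c\,s(B/\tau)^{2/K}$ in all sufficiently large dimensions, for an absolute constant $c>0$. By Proposition 3.3, the power map is optimal up to a constant factor at every odd degree. Removing that constant factor costs the power map degree $\Theta(sL)$, while degree $\Theta(L)$ suffices in general.

**Remark 3.11 (Elimination and adaptive learning rates).** Xu et al. explain why elimination is needed for $\ell_p$ penalties. Letting $\tau\to0$ in Theorem 3.9 shows that it is needed for every polynomial reparameterization. The proof of that theorem uses only that the penalty on $w$ is strictly convex and coercive. It therefore also covers $\sum_i|y_i|^{K-M+1}$, which is, up to scale, the regularizer that Xu et al. derive for ReWA with adaptive exponent $M\le K-1$ and stabilizer $\epsilon=0$.

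## 4 Conclusion

Degree $\Theta(\log(B/\tau))$ is necessary and sufficient for reparameterization, weight decay and elimination to match the sparsest bounded solution of an arbitrary loss. Every coordinate-wise map needs a further factor of order $\sqrt s$. Coupled maps avoid this factor, and two parameters per coordinate already reduce it to $O(\log^2(2s))$.

**Limitations and future work.** Like the guarantee of Xu et al., our results concern global minimizers. They give no convergence guarantee for gradient methods, and sparse least squares is NP-hard in general (Natarajan, 1995). The constants in Theorem 3.8 are large: for $B/\tau=2^{10}$, its degree is worse than that of the power map at $s=10^4$ and better at $s=10^5$. We do not know whether degree $O(L)$ is possible with polynomially many parameters.

# Appendix

## A Omitted Proofs

### A.1 Preliminaries

The polynomial $T_K$ is bounded by $1$ in magnitude on $[-1,1]$, increases on $[1,\infty)$, and satisfies

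$$T_K\big((z+z^{-1})/2\big)=(z^K+z^{-K})/2. \tag{2}$$

We use two classical inequalities for a real polynomial $q$ of degree at most $K$ (Borwein and Erdélyi, 1995, Section 5.1).

- **Chebyshev.** If $|q|\le1$ on $[-1,1]$, then $|q(t)|\le T_K(t)$ for all $t\ge1$.
- **Remez.** If $|q|\le1$ on a subset of $[0,1]$ of measure at least $1/2$, then $|q|\le T_K(3)$ on $[0,1]$.

We also need a standard consequence of Lagrange interpolation.

**Fact A.1.** *Let $q$ have degree at most $K\ge1$ and a coefficient of magnitude at least $C>0$. If $t$ is uniform on $[-1,1]$, then $\Pr(|q(t)|\le33^{-K}C)<1/6$.*

*Proof.* Otherwise the closed set $E=\{t\in[-1,1]:|q(t)|\le33^{-K}C\}$ has measure at least $1/3$. It then contains points $t_0<\dots<t_K$ with consecutive gaps at least $1/(3K)$. Each coefficient of the $j$-th Lagrange basis polynomial at these nodes has magnitude at most $2^K(3K)^K/(j!\,(K-j)!)$. Summing over $j$, each coefficient of $q$ has magnitude at most

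$$33^{-K}C\,\frac{(12K)^K}{K!}\le C\Big(\frac{12e}{33}\Big)^K<C,$$

a contradiction. ∎

### A.2 Proof of Lemma 3.2

**Part 1.** Let $x_0\in\Sigma_s$ minimize $f$, and compare $\hat w$ with a preimage of $x_0$ in the ball. This gives

$$f(P(\hat w))+\lambda\|\hat w\|^2\le f(x_0)+\lambda\rho^2.$$

The loss bound follows. Since $f(P(\hat w))\ge f(x_0)$, we also get $\|\hat w\|\le\rho$, so at most $m$ coordinates are active.

**Part 2.** Let $\rho$ be the minimum norm on the nonempty closed set $P^{-1}(Z)$. The same comparison gives $\|\hat w\|\le\rho$ and $f(P(\hat w))\le\lambda\rho^2$. Thus every sequence of minimizers with $\lambda\to0$ has a subsequence converging to a minimum-norm point of $P^{-1}(Z)$. The set $\{w:\|P(w)\|_{0,\tau}\ge m\}$ is open and contains all such points. It therefore contains all minimizers once $\lambda$ is small.

**Part 3.** Apply Part 2 to $f(x)=\|x-x_0\|^2\|x-P(w)\|^2$. Every minimum-norm point of $P^{-1}(Z)$ maps to $P(w)$. ∎

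This last loss is at least $\frac14\|x_0-P(w)\|^2\operatorname{dist}(x,Z)^2$. Like least squares, it therefore satisfies the growth condition of Xu et al. (their Assumption 3.13).

### A.3 Proof of Proposition 3.3

Every point of $\Sigma_s$ has a preimage with $\|y\|^2\le sB^{2/K}$, and each active coordinate has $y_i^2>\tau^{2/K}$. Lemma 3.2(1) gives the upper bound.

Conversely, let $m\le d$ and $m<s(B/\tau)^{2/K}$. Take $y$ with $m$ entries slightly above $\tau^{1/K}$ and the rest zero. It is strictly shorter than the preimage of $B\mathbf 1_{[s]}$, so Lemma 3.2(3) gives $\mathsf S(P,s)\ge m$.

For $s<d$, exactness is thus equivalent to $s(B/\tau)^{2/K}\le s+1$. ∎

### A.4 Proof of Theorem 3.4

Note that $\alpha>1$ and $T_K(\alpha)=B/\tau$.

**Upper bound.** For odd $K$, the polynomial $\tau T_K$ vanishes at $0$ and maps $[-\alpha,\alpha]$ onto $[-B,B]$. So the image of the ball $\|w\|^2\le s\alpha^2$ contains $\Sigma_s$. An active coordinate has $w_i^2>1$, so fewer than $s\alpha^2$ coordinates are active at any point of this ball. Apply Lemma 3.2(1).

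**Lower bound.** Fix $1\le m\le d-s$ with $m<s\alpha^2$, and choose $\beta\in(1,\alpha)$ with $m<s\beta^2$. Let $u_i$ be a minimum-norm value of the $i$-th block with $|P_i(u_i)|\ge B$. Let $S$ consist of the $s$ indices with the largest $\|u_i\|$, and put $r=\min_{i\in S}\|u_i\|$. Every preimage of $x_0=B\mathbf 1_S$ has squared norm at least $sr^2$.

If $r=0$, then every coordinate of $P(0)$ outside $S$ is active. In particular $P(0)\ne x_0$, and Lemma 3.2(3) applies with $w=0$.

Suppose $r>0$, and let $i\notin S$. If $|P_i(tu_i/\beta)|\le\tau$ for all $t\in[-1,1]$, Chebyshev's inequality gives $|P_i(u_i)|\le\tau T_K(\beta)<B$, which is false. Hence some block value of norm at most $r/\beta$ makes coordinate $i$ active. Use such values for $m$ indices outside $S$, and set the other blocks to zero. The squared norm is at most $mr^2/\beta^2<sr^2$, so Lemma 3.2(3) gives $\mathsf S(P,s)\ge m$.

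Finally, $\lceil s\alpha^2\rceil-1\le s$ is equivalent to $\alpha^2-1\le1/s$, which is the stated bound on $K$. ∎

### A.5 Proof of Lemma 3.5

The value at $1$ is immediate, and the count is trivial for $y\ge1$. For $y<1$, put $a=(n+1)(1-y)>0$, so that $q_{n,j}(y)=y^2(1-a/j)$.

**Case $1/2<y<1$.** Here $2a<n+1$. Every integer $j\in[a,2a]$ lies in $[n]$ and satisfies $0\le q_{n,j}(y)\le1/2$. There are at least $\lfloor a\rfloor>a-1$ such integers. The count is therefore less than $n-a+1=(n+1)y$.

**Case $0<y\le1/2$.** If $j\ge(n+1)y$, then $0\le a/j\le1/y$. Hence $|1-a/j|\le1/y$ and $|q_{n,j}(y)|\le y\le1/2$. Only positive integers $j<(n+1)y$ can contribute to the count. ∎

### A.6 Proof of Theorem 3.6 and Corollary 3.7

**Degree.** Each $y_S$ has degree $4$ in $w$, and each $q_{n,j}$ is cubic. So (1) has degree at most $12k+4$.

We verify the conditions of Lemma 3.2(1) with $\rho^2=\sqrt{s+1}$ and $m=s$.

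**Representation.** Let $x_0\in\Sigma_s$, and choose $S\supseteq\operatorname{supp}x_0$ with $|S|=s$. Write the restriction of $x_0/B$ to $S$ as a convex combination $\sum_\sigma\pi_\sigma\sigma$ of sign vectors. Set $w_{S,\sigma}^2=\sqrt{s+1}\,\pi_\sigma$, and set all other parameters to zero. Then $\|w\|^2=m_S=\sqrt{s+1}$, $\;y_S=1$ and $P(w)=x_0$. The case $s=d$ shows that the image of $P$ contains the cube.

**Sparsity.** Let $\|w\|^2\le\sqrt{s+1}$, and put $\theta_S=m_S/\sqrt{s+1}$. Then

$$\sum_S\theta_S\le1,\qquad(|S|+1)\,y_S=(s+1)\,\theta_S^2.$$

Since $|\sum_\sigma\sigma_iw_{S,\sigma}^2|\le m_S$, we have

$$|P_i(w)|\le B\sum_{S\ni i}y_S\,|q_{|S|,j(i,S)}(y_S)|^k.$$

If $i$ is active, the left side exceeds $\tau\ge B2^{-k}$. So some $S\ni i$ satisfies

$$y_S\,|q_{|S|,j(i,S)}(y_S)|^k>2^{-k}\theta_S. \tag{3}$$

Assign $i$ to one such $S$, which necessarily has $\theta_S>0$. We claim that each set with $\theta_S>0$ receives fewer than $(s+1)\theta_S$ coordinates.

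- If $y_S\le\theta_S$, then (3) forces $|q_{|S|,j(i,S)}(y_S)|>1/2$. By Lemma 3.5, the number assigned is less than $(|S|+1)y_S=(s+1)\theta_S^2\le(s+1)\theta_S$.
- If $y_S>\theta_S$, the number assigned is at most $|S|<(|S|+1)y_S/\theta_S=(s+1)\theta_S$.

Summing over $S$, fewer than $s+1$ coordinates are active. This proves Theorem 3.6.

**The corollary.** The first two bounds follow from Lemma 3.2(1), and the third from the definition of elimination. For least squares, $\bar x-x_0$ is $2s$-sparse, so

$$\mu\|\bar x-x_0\|\le\|A(P(\hat w)-x_0)\|+\|A(\bar x-P(\hat w))\|\le\sqrt\lambda\,(s+1)^{1/4}+\|A\|_{\rm op}\sqrt d\,\tau.\qquad∎$$

### A.7 Proof of Theorem 3.8

We have $J\ge4$, $k\ge2$ and $2B\,2^{-k}\le\tau$.

**Degree.** The polynomials $v_i$ and $v_i(1+t_i)$ have degree $4$, and $D$ has degree $12$. The polynomial $\psi$ has degree $2n$. The total degree is at most

$$4+8n+k(8J+12)=4+k(16J^2+8J+12)\le19J^2k.$$

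**The filter.** Clearly $\psi(1)=1$. For $v\in[0,2]$, the argument in the numerator of $\psi$ lies between $-1$ and the argument in the denominator. Hence $|\psi(v)|\le1$ on $[0,2]$. If $\varepsilon\le|v-1|\le1$, the former argument lies in $[-1,1]$. Applying (2) with $z=(1+\varepsilon)/(1-\varepsilon)\ge e^{2\varepsilon}$ gives

$$|\psi(v)|\le2e^{-2n\varepsilon}=2e^{-Jk}\qquad\text{for }\varepsilon\le|v-1|\le1. \tag{4}$$

**Representation.** Let $x_0\in[-B,B]^d$ be supported in a set $S$ of size $r\ge1$. For $i\in S$, take

$$a_i^2=\frac{1+x_{0,i}/B}{2\sqrt r},\qquad b_i^2=\frac{1-x_{0,i}/B}{2\sqrt r},$$

and set all other parameters to zero. Then $W=\|w\|^2=\sqrt r$, the vector $v$ is the indicator of $S$, and $D=0$. Thus $P(w)=x_0$. The case $r=d$ shows that the image contains the cube.

**Sparsity.** Fix $r\le s$, and suppose that $V:=W^2=\sum_iv_i\le r$. By Lemma 3.2(1), it suffices to show that at most $r$ coordinates are active. Assume that at least $r+1$ are, and put

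$$g(t)=\frac{D(1+t)^J}{2s^3}.$$

*Step 1: two types of active coordinates.* Since $0\le v_i\le s$, we have $D\le s^2V\le s^3$. So $g(0)\le1/2$, and $|1-g|\le2^J$ on $[0,1]$. If $v_i\le2$, then $W|a_i^2-b_i^2|\le2$ and $0\le v_i(2-v_i)\le1$, so

$$|P_i(w)|\le2B\,|\psi(v_i)|\,|1-g(t_i)|^k.$$

If $|1-g(t_i)|\le1/2$, this is at most $\tau$. If $|v_i-1|\ge\varepsilon$, then by (4) it is at most

$$4B(2/e)^{Jk}\le4B(0.3)^k\le2B\,2^{-k}\le\tau.$$

Every active coordinate is therefore of one of two types:

- Type I: $|v_i-1|<\varepsilon$ and $g(t_i)\notin[1/2,3/2]$.
- Type II: $v_i>2$.

*Step 2: an interval with no position of type I.* Choose $r+1$ active coordinates. Each has $v_i>1/2$, and over these coordinates $\sum(1-v_i)\ge r+1-V\ge1$. By Cauchy–Schwarz,

$$D\ge\frac1{2(r+1)}\ge\frac1{4s}.$$

Hence $g(1)\ge2^J/(8s^4)\ge3/2$. There are thus $0\le t_-<t_+\le1$ with $g(t_-)=1/2$ and $g(t_+)=3/2$, and

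$$t_+-t_-=(1+t_-)(3^{1/J}-1)\ge1/J.$$

Since $g$ is increasing, no coordinate of type I has $t_i\in[t_-,t_+]$.

*Step 3: counting.* With $t_0=0$, the intervals $(t_{i-1},t_i]$ partition $(0,1]$ and have lengths $v_i/V$. The interval of a coordinate of type I can meet $[t_-,t_+]$ only if it contains $t_+$. This happens for at most one such coordinate, and its interval has length less than $(1+\varepsilon)/V$.

Let $U$ be the sum of $v_i$ over all coordinates, active or not, that are not of type I. Their intervals cover the rest of $(t_-,t_+]$, so

$$U\ge V/J-(1+\varepsilon).$$

Using $1/(1-\varepsilon)\le1+2\varepsilon$ and $2\varepsilon=1/(2J)$, the number of active coordinates is at most

$$\frac{V-U}{1-\varepsilon}+\frac U2\ \le\ (1+2\varepsilon)V-\frac U2\ \le\ V+\frac{1+\varepsilon}2\ <\ r+1.$$

This contradicts the assumption. ∎

### A.8 Proof of Theorem 3.9

Take disjoint sets $S_0,S_1$ of size $s$. Let $w_0,w_1$ be minimum-norm preimages of $B\mathbf 1_{S_0}$ and $B\mathbf 1_{S_1}$, and put $w_t=(1-t)w_0+tw_1$. Since $w_0\ne w_1$, strict convexity gives

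$$\|w_t\|^2<\max\{\|w_0\|^2,\|w_1\|^2\}\qquad(0<t<1).$$

By exactness and Lemma 3.2(3), each such $P(w_t)$ has at most $s$ active coordinates. So at least half of the coordinates in $S_0\cup S_1$ are inactive at each $t\in(0,1)$.

Averaging over $t$, some $i\in S_0\cup S_1$ satisfies $|P_i(w_t)|\le\tau$ on a set of measure at least $1/2$. The polynomial $t\mapsto P_i(w_t)$ has degree at most $K$ and equals $B$ at one endpoint. The Remez inequality and (2) give

$$B/\tau\le T_K(3)\le(3+\sqrt8)^K.\qquad∎$$

### A.9 Proof of Theorem 3.10

Take disjoint sets $S_0,\dots,S_n$ of size $s$. Say that $w$ *fills* $S_j$ if $|P_i(w)|\ge B/2$ for at least $s/2$ indices $i\in S_j$. The set of such $w$ is closed and nonempty, so it has a minimum-norm point $w_j$. Relabel the sets so that $\rho:=\|w_0\|$ is the largest of these norms.

If $\rho=0$, then $P(0)$ has at least $ns/2$ active coordinates, since $B/2>\tau$. The choice $A=0$ then proves the claim. Assume from now on that $\rho>0$.

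**A short vector with many large coordinates.** Let $\theta,\xi_1,\dots,\xi_n$ be independent and uniform on $[-1,1]$. Put

$$u=\frac1{\sqrt n}\sum_{j=1}^n\xi_jw_j,\qquad w=\theta u.$$

Then $\mathbb E\|w\|^2\le\rho^2/9$, so $\Pr(\|w\|\ge\rho)\le1/9$.

Let $G$ be the set of indices $i$ such that $i\in S_j$ for some $j\ge1$ and $|P_i(w_j)|\ge B/2$. Then $|G|\ge ns/2$. Fix $i\in G\cap S_j$, and split $P_i=\sum_{\ell=0}^KH_\ell$ into homogeneous parts. Some $\ell$ satisfies $|H_\ell(w_j)|\ge B/(2K+2)$.

With the other variables fixed, $H_\ell(u)$ is a polynomial in $\xi_j$ whose coefficient of $\xi_j^\ell$ is $n^{-\ell/2}H_\ell(w_j)$. In turn, $H_\ell(u)$ is the coefficient of $\theta^\ell$ in $P_i(\theta u)$. Apply Fact A.1 first to $\xi_j$ and then to $\theta$. With probability at least $2/3$,

$$|P_i(w)|>\frac{B}{2K+2}\,(33^2\sqrt n)^{-K}\ge3\tau.$$

The last inequality uses $6(K+1)\le12^K$, the bound $(12\cdot33^2)^2\le10^9$, and the assumption on $n$.

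For each $i\in G$, the events $|P_i(w)|>3\tau$ and $\|w\|<\rho$ thus hold together with probability at least $5/9$. Taking expectations, there is a vector $w^*$ with $\|w^*\|<\rho$ such that $x^*=P(w^*)$ has at least $|G|/2\ge ns/4$ entries outside $S_0$ of magnitude above $3\tau$.

**The loss.** Let $x_0=B\mathbf 1_{S_0}$. Since $\|w^*\|<\rho$, the vector $w^*$ does not fill $S_0$. So more than $s/2$ indices $i\in S_0$ have $|x_i^*|<B/2$, and in particular $x^*\ne x_0$. Let $A$ be the orthogonal projection onto $(x^*-x_0)^\perp$. The zero set of $f(x)=\|A(x-x_0)\|^2$ is the line

$$Z=\{x(t)=x_0+t(x^*-x_0):t\in\mathbb R\}.$$

For the indices above and every $t\le1/3$, we have $x_i(t)=B-t(B-x_i^*)\ge B/2$. Every preimage of such a point fills $S_0$, and so has norm at least $\rho>\|w^*\|$.

Every minimum-norm point of $P^{-1}(Z)$ therefore maps to some $x(t)$ with $t>1/3$. Outside $S_0$ we have $x_i(t)=tx_i^*$, so at least $ns/4$ coordinates of $x(t)$ are active. Lemma 3.2(2) completes the proof. ∎
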